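\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\LLMO}{\textsf{Local LMO}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lmo}{LMO}

\title{Inexact Local LMO is as Good as Mirror Descent!}
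\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A local linear minimization oracle (\LLMO) minimizes a linear function over the feasible points in a ball.
\citet{rm2026} showed that its answer is a projection when the ball is Euclidean and the minimization is exact.
We drop both conditions: the norm is general, and the answer may exceed the radius by a factor $\rho$, as in the oracle of \citet{gh2016}.
Projections then become expensive. In $\ell_r$ with $r\ne2$, for every $\rho>1$, a deterministic method needs $\Omega(\eps^{-|1/r-1/2|})$ calls to compute a single $\eps$-accurate projection.
Our main result is that the oracle nevertheless does the work of a projection. In every uniformly convex norm, a constant number of calls per step, on average, reproduces the basic inequality of mirror descent. The constant depends on neither the dimension nor the accuracy.
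As a consequence, a universal method attains the optimal accelerated exponent for H\"older-smooth convex minimization in all $\ell_r$ and Schatten-$r$ norms, $1<r<\infty$, over arbitrary closed convex sets.
We also determine the deterministic, dimension-free complexity of the oracle for smooth minimization in $\ell_p$, $1<p\le2$. It is $\Theta(\min\{\rho^2\kappa,\ \rho^{1+p'/2}\sqrt\kappa\})$, where $\kappa=LR^2/\eps$ and $p'=p/(p-1)$. In the Euclidean case this is $\Theta(\rho^2\sqrt\kappa)$.
\end{abstract}

\section{Introduction}

This paper concerns the convex problem
\begin{equation}\label{eq:problem}
\min_{x\in\cX}f(x)
\end{equation}
in a space $\R^d$ with a general norm $\norm{\cdot}$, dual norm $\norm{\cdot}_*$ and closed balls $\cB(x,t)$.
In high dimension, the attainable rate depends on the questions one may ask about $\cX$. Three oracles are relevant here.
\begin{enumerate}
\item {\bf Bregman projection.} This oracle minimizes a linear function plus a uniformly convex one over $\cX$. It underlies mirror descent \citep{ny1983} and the optimal accelerated methods for non-Euclidean norms \citep{nn1985}.
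\item {\bf Global linear minimization.} This oracle minimizes a linear function over $\cX$. For smooth objectives on bounded sets it gives the rate $1/K$, and no better in general \citep{jaggi2013,lan2013}.
\item {\bf Local linear minimization.} This oracle, \LLMO, minimizes a linear function over $\cX\cap\cB(x,t)$ \citep{fz1996,gh2016,rgl2026}.
\end{enumerate}

\citet{rm2026} explained why the third oracle can outperform the second. For radii up to the Polyak radius, its answer is the Euclidean projection of $x$ onto $\cX$ intersected with a half-space.
Their argument needs a Euclidean ball and an exact answer.
Yet much of the interest in linear oracles comes from other norms, and the local oracle that is known to cost only one linear program on a general polytope is inexact.
We therefore use the following notion, due to \citet{gh2016} in the Euclidean case.

\begin{definition}\label{def:oracle}
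Let $\rho\ge1$. A \emph{$\rho$-oracle} for $\cX$ takes a center $x\in\cX$, a radius $t>0$ and a vector $g$. It returns a point $w=\lmo(x,t,g)\in\cX$ such that
\[
\norm{w-x}\le\rho t,\qquad \inner{g}{w}\le\inner{g}{u}\quad\text{for all }u\in\cX\cap\cB(x,t).
\]
\end{definition}

The exact \LLMO{} is the case $\rho=1$. An exact oracle for a trust region of another shape is a $\rho$-oracle, with $\rho$ the distortion between the two shapes. If $\cX$ is affine, any $\rho$-approximation algorithm for the steepest feasible direction is also one.
We ask whether such an oracle is as powerful as a Bregman projection.

We write $D_F(u,v)\eqdef F(u)-F(v)-\inner{\nabla F(v)}{u-v}$ and $a'\eqdef a/(a-1)$. Two assumptions are in force.

\begin{assumption}\label{ass:problem}
The set $\cX$ is closed and convex, and contains the starting point $x_0$, which we take as the origin. The function $f$ is convex and differentiable, and attains its minimum $f_\star$ over $\cX$ at a point $x_\star$.
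\end{assumption}

\begin{assumption}\label{ass:geometry}
There are $q\ge2$, $p\in(1,2]$ and $S>0$ such that:
\begin{enumerate}
\item[(i)] some differentiable $\psi\ge0$ with $\psi(0)=0$ satisfies $D_\psi(u,v)\ge\frac1q\norm{u-v}^q$ for all $u,v$;
\item[(ii)] the norm is differentiable at each $y\ne0$, and $D_{\norm{\cdot}}(y+h,y)\le S\norm{y}^{1-p}\norm{h}^p$ for all $h$.
\end{enumerate}
\end{assumption}

Part (i) is the usual hypothesis of mirror descent. For dimension-free statements, part (ii) costs nothing more (Remark~\ref{rem:pisier}).
The $\ell_r$ and Schatten-$r$ norms, $1<r<\infty$, satisfy both parts with $p=\min\{r,2\}$, $q=\max\{r,2\}$ and $\psi=C_r\norm{\cdot}^q$, where $C_r$ and $S$ depend only on $r$ \citep{bcl1994}.

\subsection{The inequality that projections provide}

Given convex functions $h_0,h_1,\dots$ and $z_0=0$, mirror descent takes $z_{k+1}$ to be the minimizer of $h_k+D_\psi(\cdot,z_k)$ over $\cX$. For linear $h_k$, this is a Bregman projection.
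The standard analyses use these steps through the inequality
\begin{equation}\label{eq:md}
\sum_{k<K}\bigl(h_k(z_{k+1})-h_k(u)\bigr)+\frac1q\sum_{k<K}\norm{z_{k+1}-z_k}^q\ \le\ \psi(u),\qquad u\in\cX .
\end{equation}
The obvious way to obtain \eqref{eq:md} from a weaker oracle is to approximate every projection accurately. We show that outside the Euclidean case an accurate projection costs polynomially many calls.
We then show that \eqref{eq:md} can be obtained, up to constants, without computing the projections.

\subsection{Contributions}

\begin{itemize}
\item {\bf \LLMO{} replaces the Bregman projection (Theorem~\ref{thm:main}).}
For any adaptively chosen linear functions $h_k$, we produce feasible points that satisfy a version of \eqref{eq:md}. The average cost is $\cO(\rho^{p'})$ calls per step. The procedure needs to know none of $\rho$, $p$, $S$ and $K$.

\item {\bf Optimal universal H\"older rates (Theorem~\ref{thm:rate}).}
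If $\nabla f$ is $\vartheta$-H\"older, then $K$ gradients and $\cO(\rho^{p'}K)$ calls give the rate $K^{-\vartheta-(1+\vartheta)/q}$. The method knows neither $f_\star$ nor the H\"older data. In $\ell_r$ and Schatten-$r$ this exponent cannot be improved, even with exact projections.

\item {\bf The complexity of the oracle (Theorems~\ref{thm:tight} and~\ref{thm:proj}).}
For smooth minimization in $\ell_p$, $1<p\le2$, we prove upper and lower bounds that match in both $\rho$ and the accuracy. For computing one projection in $\ell_r$, $r\ne2$, we prove a polynomial lower bound.
\end{itemize}

\section{Related Literature}

\paragraph{Euclidean local oracles.}
\citet{rgl2026} recover the guarantees of projected gradient descent with the exact oracle.
\citet{rm2026} obtain the H\"older exponent $1/(2-\vartheta)$ when $f_\star$ is known, and $(1+\vartheta)/2$ if in addition $\nabla f(x_\star)=0$.
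\citet{gh2016} implement a $\rho$-oracle on polytopes with one global linear minimization. They minimize $L$-smooth, $\mu$-strongly convex functions with $\cO(\rho^2(L/\mu)\log(1/\eps))$ calls.
In particular, a Euclidean projection costs $\cO(\rho^2\log(1/\eps))$ calls.
Using this inside an accelerated method, in the manner of conditional gradient sliding \citep{lz2016}, gives our Euclidean upper bounds up to a logarithm. Theorem~\ref{thm:proj} shows that no such projection routine exists in any other $\ell_r$, $1<r<\infty$.
For a different weakening of projections, the weak proximal oracle, \citet{garber2026} proves lower bounds that are linear in $L/\mu$.

\paragraph{Steps over non-Euclidean balls.}
Fej\'er monotonicity fails for general norms \citep{gr2025,rq2026}, and the plain step may fail to converge on Lipschitz functions \citep{karimireddy2019,parshakova2026,rq2026}.
Greedy steps of constant relative accuracy in Banach spaces are analyzed by \citet{temlyakov2012}, at unaccelerated rates.
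We know of no earlier method that reaches the optimal dimension-free non-Euclidean rates with an inexact local oracle.
Iterative refinement for $\ell_r$ regression \citep{adil2019} does turn crude solutions into accurate ones at logarithmic cost. Its subproblems use reweighted geometries that change with the iterate, whereas our ball has a fixed shape.

\paragraph{Origins of the ingredients.}
Our inner loop is Frank--Wolfe with the averaged lower model of \citet{nesterov2018}.
Separating $\psi$ from the constraint resembles the alternating minimization algorithm of \citet{tseng1991}. Passing the inner error to the next round is a form of error feedback \citep{karimireddy2019}.
Tolerances relative to the step length appear in \citet{ms2013}.
We count doublings as in \citet{nesterov2015}, from where we also take the slack in the smoothness test.
The outer schemes are those of \citet{tseng2008} and \citet{dn2020}. The lower bounds use chains with adaptively hidden directions \citep{ny1983,ws2016}.

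\section{Theory}

Constants in $\cO(\cdot)$ depend only on $p$, $q$ and $S$ unless stated otherwise.
We first describe the procedure that replaces the projections, then accelerate it, and finally prove lower bounds. Each result comes with a sketch, and the appendix contains the complete proofs.

\subsection{Local LMO replaces the Bregman projection}\label{sub:procedure}

Put $\delta\eqdef2^{-q-3}/q$. For $t>0$, define the penalty
\begin{equation}\label{eq:phi}
\phi_t(y)\eqdef\max_{\norm{\Delta}_*\le t^{q-1}}\Bigl\{\inner{\Delta}{y}-\tfrac1{q'}\norm{\Delta}_*^{q'}\Bigr\}
=\begin{cases}\norm{y}^q/q,&\norm y\le t,\\ t^{q-1}\norm y-t^q/q',&\norm y\ge t.\end{cases}
\end{equation}

\paragraph{Frank--Wolfe on a ball.}
Given a convex differentiable $F$, a center $z\in\cX$ and a radius $\varrho$, set $w_0=z$ and
\begin{equation}\label{eq:fw}
s_i=\lmo\bigl(z,\varrho,\nabla F(w_{i-1})\bigr),\qquad w_i=w_{i-1}+\tfrac2{i+1}(s_i-w_{i-1}),\qquad i\ge1 .
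\end{equation}
Let $\lambda_i$ be the linearization of $F$ at $w_{i-1}$. After $n$ steps, with weights $\omega_i=2i/(n(n+1))$, we form the affine \emph{model} $e$ and the \emph{level} $\mu$:
\begin{equation}\label{eq:model}
e\eqdef\sum_{i\le n}\omega_i\lambda_i,\qquad \mu\eqdef\sum_{i\le n}\omega_i\lambda_i(s_i).
\end{equation}

\paragraph{The procedure.}
The state consists of a feasible point $z_k$, an unconstrained point $v_k$, a scale $t_k>0$ and an affine function $e_k$. Initially $z_0=v_0=0$ and $e_0\equiv0$, and $t_0>0$ is arbitrary. Round $k$ receives $h_k$ and proceeds as follows.
\begin{enumerate}
\item A \emph{trial at scale $t$} runs \eqref{eq:fw} with center $z_k$ and radius $8t$ on
\[
F_t(u)\eqdef e_k(u)+h_k(u)+\phi_t(u-v_k).
\]
It stops at the first $n$ with $F_t(w_n)-\mu\le\delta t^q$. It returns $w=w_n$, $e$, $\mu$ and $\Delta=\sum_{i\le n}\omega_i\nabla\phi_t(w_{i-1}-v_k)$.
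\item Run trials at $t=t_k/2,\ t_k,\ 2t_k,\dots$, and accept the first one with $\norm{w-v_k}\le t$.
\item From the accepted trial, set $t_{k+1}=t$ and $e_{k+1}=e$, and solve $\nabla\psi(v_{k+1})=\nabla\psi(v_k)+\Delta$.
\item Set $z_{k+1}=w$, unless this round had a rejected trial and $\norm{w-v_k}<t/2$. In that case let $w'$ be the last rejected point, and take $z_{k+1}$ on the segment $[w,w']$ with $\norm{z_{k+1}-v_k}=t/2$.
\end{enumerate}
Step 3 does not involve $\cX$. It has a unique solution by Assumption~\ref{ass:geometry}(i), in closed form for $\ell_r$ and Schatten norms.

\begin{theorem}\label{thm:main}
Let $h_0,h_1,\dots$ be convex and differentiable, each possibly depending on the earlier rounds. Suppose $D_{h_k}(u,v)\le\Lambda\norm{u-v}^2$ on $\cX$, where $\Lambda=0$ if $q>2$. Then, with any $\rho$-oracle, every round terminates and the following hold for all $K\ge1$.
\begin{enumerate}
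\item The points $z_k$ are feasible, and $\norm{z_{k+1}-z_k}\le7t_{k+1}$.
\item For every $u\in\cX$,
\begin{equation}\label{eq:main}
\sum_{k<K}\bigl(h_k(z_{k+1})-h_k(u)\bigr)+2\delta\sum_{k<K}t_{k+1}^q\ \le\ \psi(u)+t_0^q .
\end{equation}
\item The first $K$ rounds consist of $2K+\log_2(t_K/t_0)$ trials. Each trial makes $\cO(\rho^{p'}+\Lambda\rho^2)$ oracle calls.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
A trial asks for a fixed accuracy relative to its own scale, so its cost is constant.
Its model is bounded below only on a ball. At a distant feasible point $u$, the bound degrades by $\delta t^{q-1}\norm{u-v_{k+1}}$. Paying this amount at $u=x_\star$ in every round would ruin the estimate.
Because the model is carried into the next round, the degraded bound is needed only at the next iterate, which is close, and just once at $u$.
The total loss is thus a small multiple of $\sum_kt_k^q$.
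A round with a rejected trial gains a larger multiple of $t_{k+1}^q$ from the penalty. Every other round halves the scale, so the gains dominate.
\end{proof}

Linear functions have $\Lambda=0$, whatever their size. In our applications, \eqref{eq:main} itself bounds $t_K$, so the number of trials is $\cO(K)$. The regret bound of mirror descent is a first consequence.

\begin{corollary}\label{cor:online}
Given $G$, $R$ and $K$, one can choose each $z_k\in\cX$ before seeing a vector $g_k$ with $\norm{g_k}_*\le G$, using $\cO(\rho^{p'}K)$ calls in total, so that
\[
\sum_{k<K}\inner{g_k}{z_k-u}\le\cO\bigl(GRK^{1-1/q}\bigr)\qquad\text{for all }u\in\cX\text{ with }\psi(u)\le R^q .
\]
\end{corollary}

\begin{remark}\label{rem:pisier}
Suppose only that Assumption~\ref{ass:geometry}(i) holds, with $\psi\le C_0\norm{\cdot}^q$.
Then every martingale satisfies $\sum_n\mathbb E\norm{M_n-M_{n-1}}^q\le qC_0\sup_n\mathbb E\norm{M_n}^q$, and this passes to the $\ell_q$-sum of all such spaces.
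By \citet{pisier1975}, a Banach space with this property has an equivalent norm whose modulus of smoothness is of power type $p$ for some $p>1$.
Hence (ii) holds for an equivalent norm, with $p$, $S$ and the distortion depending only on $(q,C_0)$.
The change of norm multiplies $\rho$ and $\psi$ by constants. So Theorem~\ref{thm:main} applies whenever mirror descent has a dimension-free potential, even if the trust region is a polytope.
\end{remark}

\subsection{An optimal universal rate}

Let $\vartheta\in[0,1]$, and suppose that
\begin{equation}\label{eq:holder}
D_f(u,v)\le\tfrac{L_\vartheta}{1+\vartheta}\norm{u-v}^{1+\vartheta},\qquad u,v\in\cX .
\end{equation}
The method receives an accuracy $\eps$ and a number $R>0$ with $\psi(x_\star)\le R^q$. In $\ell_r$ and Schatten norms, $R$ is a bound on the initial distance, up to a constant.

A \emph{run of length $K$} starts the procedure afresh with $t_0=R$. It uses the weights $\alpha_k=\eta(k+1)^{q/2}$, their sums $A_k=\sum_{j<k}\alpha_j$, and $\tau_k=\alpha_k/A_{k+1}$. The factor $\eta$ is fixed by $A_K=4R^q/\eps$. For $k<K$, the run sets
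\begin{equation}\label{eq:acc}
y_k=x_k+\tau_k(z_k-x_k),\qquad h_k=\alpha_k\inner{\nabla f(y_k)}{\cdot},\qquad x_{k+1}=x_k+\tau_k(z_{k+1}-x_k).
\end{equation}
It is abandoned if a trial at a scale above $16R$ is about to start, or if the test
\begin{equation}\label{eq:test}
A_{k+1}D_f(x_{k+1},y_k)\le\delta\,\bigl(t_{k+1}^q+\eps\alpha_k\bigr)
\end{equation}
fails. The method tries $K=1,2,4,\dots$ and outputs $x_K$ from the first completed run.

\begin{theorem}[Optimal universal H\"older rate]\label{thm:rate}
Under \eqref{eq:holder}, the method outputs $x\in\cX$ with $f(x)-f_\star\le\eps$. It makes $\cO(K_\eps)$ evaluations of $f$ and $\nabla f$, all at feasible points, and $\cO(\rho^{p'}K_\eps)$ oracle calls, where
\[
K_\eps\eqdef1+\left(\frac{L_\vartheta R^{1+\vartheta}}{\eps}\right)^{1/\left(\vartheta+\frac{1+\vartheta}{q}\right)} .
\]
\end{theorem}

\begin{proof}[Proof sketch]
The accelerated recursion bounds $A_K(f(x_K)-f_\star)$ by the first sum in \eqref{eq:main} plus the left-hand sides of \eqref{eq:test}. When the tests pass, the second sum in \eqref{eq:main} absorbs these terms, up to the slack. Once $K$ is a constant multiple of $K_\eps$, condition \eqref{eq:holder} makes every test pass.
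\end{proof}

The exponent exceeds the Frank--Wolfe exponent $\vartheta$ by $(1+\vartheta)/q$. For $q=2$ it equals $(1+3\vartheta)/2$.
In high dimension, no first-order method has a better exponent, even if $\cX$ is a known $\ell_r$ or Schatten-$r$ ball \citep{ny1983,gn2015}.

\subsection{The complexity of the oracle}

In the lower bounds, a method is deterministic and has unlimited computation. It knows the objective completely, and it learns about $\cX$ only from the oracle. Its centers and its output must be feasible.

Let $N_p(\rho,\kappa)$ be the least $N$ with the following property. In every space $\ell_p^d$, some method that is given $(f,L,R)$ reaches $f(x)-f_\star\le LR^2/\kappa$ within $N$ calls. It must do so for every $\cX$, every $\rho$-oracle, and every convex $f$ with $D_f(u,v)\le\frac L2\norm{u-v}_p^2$ on $\R^d$ and $\norm{x_\star}_p\le R$.

\begin{theorem}[Tight complexity]\label{thm:tight}
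Let $1<p\le2$. There is $\kappa_p$ such that, for all $\rho\ge2$ and $\kappa\ge\kappa_p$,
\[
N_p(\rho,\kappa)=\Theta\Bigl(\min\bigl\{\rho^2\kappa,\ \rho^{1+p'/2}\sqrt\kappa\bigr\}\Bigr),
\]
with constants depending only on $p$. In particular, $N_2(\rho,\kappa)=\Theta(\rho^2\sqrt\kappa)$.
\end{theorem}

Thus Frank--Wolfe on a single ball is optimal up to $\kappa\approx\rho^{p'-2}$, and acceleration takes over from there.

\begin{theorem}[A single projection is expensive]\label{thm:proj}
Let $1<r<\infty$, $r\ne2$ and $\rho>1$. Suppose a method uses a $\rho$-oracle in $\ell_r^d$ and, given any $y$ with $\norm{x_0-y}\le2\dist(y,\cX)$, returns $x\in\cX$ with $\norm{x-y}\le(1+\eps)\dist(y,\cX)$. For small $\eps$ and a suitable dimension $d$, it makes
\[
\Omega\bigl(\eps^{-|1/r-1/2|}\bigr)
\]
calls in the worst case. The constant depends only on $r$ and $\rho$, and $\cX$ can be taken to be a linear subspace.
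\end{theorem}

\begin{proof}[Proof sketch]
We let $\cX$ be spanned by several chains of hidden vectors, and the oracle extends one chain per call. The factor $\rho$ determines how many chains it can afford to neglect.
A matching upper bound comes from Theorem~\ref{thm:main} with nonlinear $h_k$ and $\Lambda=\rho^{p'-2}$, which balances the two costs of a trial.
For Theorem~\ref{thm:proj}, note that near a unit vector the $\ell_r$ norm grows quadratically in some directions and with power $r$ in others. At small scales, projection is therefore ill conditioned, and a long chain can be embedded in it.
\end{proof}

\section{An Example}

The simplex in $\ell_1^d$ shows why the smoothness of the norm enters the cost in Theorem~\ref{thm:main}. The argument adapts the sparsity bound of \citet{jaggi2013}.
Let $\cX$ be the simplex in its usual coordinates, let $x_0$ be a vertex, and let $f=\frac12\norm{\cdot}_2^2$, which is $1$-smooth for $\norm{\cdot}_1$.
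An exact \LLMO{} can answer by moving mass to a single coordinate with the smallest $g_i$. Each answer then has at most one new nonzero coordinate.

Suppose a method uses, as a center or as its output, a point that is positive on a coordinate $i$ not seen before. Consider the first time this happens. All earlier answers are also exact for the facet $\{x\in\cX:x_i=0\}$, and on that instance the point is infeasible.
So after $N$ calls a correct method outputs a point with at most $N+1$ nonzero coordinates. For $d=2N+2$, its error is at least $1/(4N+4)$.

On the other hand, Assumption~\ref{ass:geometry}(i) holds in $\ell_1^d$ with $q=2$ and $\psi\le\cO(\log d)\norm{\cdot}_1^2$. Bregman projections therefore give error $\cO(\log d/K^2)$ after $K$ steps.
In this geometry, any procedure that achieves \eqref{eq:md} up to constants needs $\Omega(\sqrt{d/\log d})$ calls per step on average.
At the other endpoint, for $\ell_\infty$ and the spectral norm, even exact projections cannot improve the Frank--Wolfe exponent in high dimension \citep{gn2015}.

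\section{Conclusion}

An inexact local oracle cannot compute non-Euclidean projections cheaply. It can nevertheless supply the inequality for which projections are used, at constant cost per step, in every uniformly convex norm.
For smooth problems in $\ell_r$, it thus improves on the dimension-free Frank--Wolfe exponent exactly when $1<r<\infty$, and it then attains the optimal one.

Two questions remain open. Our lower bounds are for deterministic methods only. For $r>2$, we do not know the exact number of local calls when gradients are free. We have also made no attempt to optimize the numerical constants, which are large.

\begin{thebibliography}{99}\small
\bibitem[Adil et al.(2019)]{adil2019} D.~Adil, R.~Kyng, R.~Peng and S.~Sachdeva. Iterative refinement for $\ell_p$-norm regression. \emph{SODA}, 2019.
\bibitem[Ball et al.(1994)]{bcl1994} K.~Ball, E.~Carlen and E.~Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.}, 115, 1994.
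\bibitem[Doikov and Nesterov(2020)]{dn2020} N.~Doikov and Yu.~Nesterov. Contracting proximal methods for smooth convex optimization. \emph{SIAM J. Optim.}, 30, 2020.
\bibitem[Ferris and Zavriev(1996)]{fz1996} M.~Ferris and S.~Zavriev. The linear convergence of a successive linear programming algorithm. Technical report, University of Wisconsin--Madison, 1996.
\bibitem[Garber(2026)]{garber2026} D.~Garber. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423, 2026.
\bibitem[Garber and Hazan(2016)]{gh2016} D.~Garber and E.~Hazan. A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization. \emph{SIAM J. Optim.}, 26, 2016.
\bibitem[Gruntkowska and Richt\'arik(2025)]{gr2025} K.~Gruntkowska and P.~Richt\'arik. Non-Euclidean broximal point method: a blueprint for geometry-aware optimization. arXiv:2510.00823, 2025.
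\bibitem[Guzm\'an and Nemirovski(2015)]{gn2015} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 31, 2015.
\bibitem[Jaggi(2013)]{jaggi2013} M.~Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. \emph{ICML}, 2013.
\bibitem[Karimireddy et al.(2019)]{karimireddy2019} S.~P. Karimireddy, Q.~Rebjock, S.~Stich and M.~Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. \emph{ICML}, 2019.
\bibitem[Lan(2013)]{lan2013} G.~Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.
\bibitem[Lan and Zhou(2016)]{lz2016} G.~Lan and Y.~Zhou. Conditional gradient sliding for convex optimization. \emph{SIAM J. Optim.}, 26, 2016.
\bibitem[Monteiro and Svaiter(2013)]{ms2013} R.~Monteiro and B.~Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. \emph{SIAM J. Optim.}, 23, 2013.
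\bibitem[Nemirovski and Nesterov(1985)]{nn1985} A.~Nemirovski and Yu.~Nesterov. Optimal methods of smooth convex minimization. \emph{USSR Comput. Math. Math. Phys.}, 25, 1985.
\bibitem[Nemirovski and Yudin(1983)]{ny1983} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Nesterov(2015)]{nesterov2015} Yu.~Nesterov. Universal gradient methods for convex optimization problems. \emph{Math. Program.}, 152, 2015.
\bibitem[Nesterov(2018)]{nesterov2018} Yu.~Nesterov. Complexity bounds for primal-dual methods minimizing the model of objective function. \emph{Math. Program.}, 171, 2018.
\bibitem[Parshakova et al.(2026)]{parshakova2026} T.~Parshakova, A.~Khaled, M.~Crawshaw, G.~Garrigos and R.~M. Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980, 2026.
\bibitem[Pisier(1975)]{pisier1975} G.~Pisier. Martingales with values in uniformly convex spaces. \emph{Israel J. Math.}, 20, 1975.
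\bibitem[Richt\'arik et al.(2026)]{rgl2026} P.~Richt\'arik, K.~Gruntkowska and H.~Li. Broximal gradient descent: a projection-free sister of projected gradient descent. arXiv:2605.08850, 2026.
\bibitem[Richt\'arik and Mahran(2026)]{rm2026} P.~Richt\'arik and A.~Mahran. Local LMO is secretly a projection method! arXiv:2609.33383, 2026.
\bibitem[Richt\'arik and Qian(2026)]{rq2026} P.~Richt\'arik and X.~Qian. Broximal gradient descent in general norms: convergence without Fej\'er monotonicity. arXiv:2611.24645, 2026.
\bibitem[Temlyakov(2012)]{temlyakov2012} V.~N. Temlyakov. Greedy expansions in convex optimization. arXiv:1206.0393, 2012.
\bibitem[Tseng(1991)]{tseng1991} P.~Tseng. Applications of a splitting algorithm to decomposition in convex programming and variational inequalities. \emph{SIAM J. Control Optim.}, 29, 1991.
\bibitem[Tseng(2008)]{tseng2008} P.~Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
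\bibitem[Woodworth and Srebro(2016)]{ws2016} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\end{thebibliography}

\appendix
\part*{Appendix}

\section{Proof of Theorem~\ref{thm:main}: Local LMO replaces the Bregman projection}

\paragraph{Proof outline.}
Lemmas~\ref{lem:fw} and~\ref{lem:phi} bound the cost of a trial. Lemma~\ref{lem:round} bounds the model $e_{k+1}$ from above and from below. Comparing the two bounds after $K$ rounds gives \eqref{eq:main}.

\subsection{Preliminary lemmas}

\begin{lemma}\label{lem:fw}
In \eqref{eq:fw}--\eqref{eq:model}, all $w_i$ are feasible, $e\le F$ everywhere, and $e\ge\mu$ on $\cX\cap\cB(z,\varrho)$.
If $D_F(u,v)\le\sum_jC_j\norm{u-v}^{a_j}$ on $\cX$, with $C_j\ge0$ and $a_j\in(1,2]$, then
\[
F(w_n)-\mu\le\sum_jC_j(4\rho\varrho)^{a_j}n^{1-a_j}.
\]
\end{lemma}

\begin{proof}
The points $w_i$ and $s_i$ lie in the convex set $\cX\cap\cB(z,\rho\varrho)$. Convexity gives $\lambda_i\le F$, and Definition~\ref{def:oracle} gives $\lambda_i\ge\lambda_i(s_i)$ on $\cX\cap\cB(z,\varrho)$. Averaging proves the claims about $e$.

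Put $B_i=i(i+1)/2$. Since $B_iw_i=B_{i-1}w_{i-1}+is_i$,
\[
B_iF(w_i)=B_{i-1}F(w_{i-1})+i\lambda_i(s_i)+B_iD_F(w_i,w_{i-1}).
\]
Summing gives $F(w_n)-\mu=B_n^{-1}\sum_{i\le n}B_iD_F(w_i,w_{i-1})$.
Moreover $\norm{w_i-w_{i-1}}\le4\rho\varrho/(i+1)$. For $a\in(1,2]$ we have $B_i(i+1)^{-a}\le i^{2-a}/2\le n^{2-a}/2$. The bound follows from $B_n\ge n^2/2$.
\end{proof}

\begin{lemma}\label{lem:phi}
The function $\phi_t$ is convex, differentiable, nonnegative and nondecreasing in $t$. The maximum in \eqref{eq:phi} is attained at $\Delta=\nabla\phi_t(y)$, and
\[
D_{\phi_t}(y+h,y)\le(S+q)\,t^{q-p}\norm h^p .
\]
\end{lemma}

\begin{proof}
Write $\phi_t=H(\norm{\cdot})$, where the derivative of $H$ is $\dot H(a)=\min\{a,t\}^{q-1}$. All claims except the last follow directly from \eqref{eq:phi}. For the last one, use
\[
D_{\phi_t}(y+h,y)=\dot H(\norm y)\,D_{\norm{\cdot}}(y+h,y)+D_H(\norm{y+h},\norm y),
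\]
where the first term is absent if $y=0$.
Since $\dot H(a)a^{1-p}\le t^{q-p}$, the first term is at most $St^{q-p}\norm h^p$.
The function $\dot H$ takes values in $[0,t^{q-1}]$ and is $qt^{q-2}$-Lipschitz. So the second term is at most $\min\{t^{q-1}\norm h,\ qt^{q-2}\norm h^2\}\le qt^{q-p}\norm h^p$.
\end{proof}

As $e_k$ is affine, the two lemmas show that after $n$ steps of a trial
\[
F_t(w_n)-\mu\le(S+q)(32\rho)^p\,t^q\,n^{1-p}+\Lambda(32\rho)^2\,t^2\,n^{-1}.
\]
Recall that $\Lambda=0$ unless $q=2$. Hence every trial stops after $\cO(\rho^{p'}+\Lambda\rho^2)$ calls.

\subsection{One round}

Let $\mu_{k+1}$ be the level of the accepted trial in round $k$, and put $\mu_0=0$. Let $\chi_k=1$ if round $k$ has a rejected trial, and $\chi_k=0$ otherwise.

\begin{lemma}\label{lem:round}
Suppose $z_k\in\cX$ and $\norm{z_k-v_k}\le3t_k$. Then round $k$ terminates. With $t=t_{k+1}$, the following hold for all $u\in\cX$:
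\begin{enumerate}
\item[(a)] $z_{k+1}\in\cX$, $\ \norm{z_{k+1}-v_k}\le t$, and $\norm{v_{k+1}-v_k}\le2t$;
\item[(b)] $e_{k+1}(u)+D_\psi(u,v_{k+1})\le e_k(u)+D_\psi(u,v_k)+h_k(u)$;
\item[(c)] $e_{k+1}(u)\ge\mu_{k+1}-\delta t^{q-1}\norm{u-v_{k+1}}$;
\item[(d)] $\mu_{k+1}\ge e_k(z_{k+1})+h_k(z_{k+1})+(8\chi_k-2)\,\delta t^q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every trial has a scale $t\ge t_k/2$, so $\cB(v_k,2t)\subseteq\cB(z_k,8t)$. By Lemma~\ref{lem:fw} and the stopping rule, its output satisfies
\begin{equation}\label{eq:cert}
e(w)\le F_t(w)\le\mu+\delta t^q,\qquad \mu\le e\le F_t\ \text{ on }\cX\cap\cB(z_k,8t).
\end{equation}

\paragraph{Step 1: Termination.}
Let $G=\norm{\nabla(e_k+h_k)(z_k)}_*$, and suppose the trial at scale $t$ is rejected. Then $a\eqdef\norm{w-v_k}>t$, so $\phi_t(w-v_k)\ge t^{q-1}a/q$.
By \eqref{eq:cert}, $F_t(w)\le F_t(z_k)+\delta t^{q-1}a$. Convexity of $e_k+h_k$ then gives
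\[
(1/q-\delta)\,t^{q-1}a\le G(a+3t_k)+(3t_k)^q .
\]
Dividing by $a>t$ shows that this is impossible for large $t$.
From now on, $t$, $w$ and $\Delta$ refer to the accepted trial.

\paragraph{Step 2: Proof of (a).}
The claims about $z_{k+1}$ hold by construction. The point on the segment exists because $\norm{w'-v_k}>t/2$.
The update of $v_k$ gives the three-point identity
\begin{equation}\label{eq:three}
\inner{\Delta}{u-v_{k+1}}=D_\psi(u,v_k)-D_\psi(u,v_{k+1})-D_\psi(v_{k+1},v_k),\qquad u\in\R^d .
\end{equation}
Take $u=v_k$ and use $\norm\Delta_*\le t^{q-1}$. This yields $\frac2q\norm{v_{k+1}-v_k}^{q-1}\le t^{q-1}$. The claim follows since $q/2\le2^{q-1}$.

\paragraph{Step 3: Proof of (b).}
Let $\Delta_i=\nabla\phi_t(w_{i-1}-v_k)$. By Lemma~\ref{lem:phi}, the linearization of $\phi_t(\cdot-v_k)$ at $w_{i-1}$ is $\inner{\Delta_i}{\cdot-v_k}-\frac1{q'}\norm{\Delta_i}_*^{q'}$.
Averaging, and using the convexity of $h_k$ and of $\norm{\cdot}_*^{q'}$, we get
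\[
e_{k+1}(u)\le e_k(u)+h_k(u)+\inner{\Delta}{u-v_k}-\tfrac1{q'}\norm\Delta_*^{q'} .
\]
Young's inequality gives
\[
\inner{\Delta}{v_{k+1}-v_k}-\tfrac1{q'}\norm\Delta_*^{q'}\le\tfrac1q\norm{v_{k+1}-v_k}^q\le D_\psi(v_{k+1},v_k).
\]
Combining these two inequalities with \eqref{eq:three} proves (b).

\paragraph{Step 4: Proof of (c).}
Put $a=\norm{u-v_k}$. If $a\le2t$, the claim follows from \eqref{eq:cert}.
Otherwise let $\tau=t/(a-t)\in(0,1)$. The feasible point $(1-\tau)w+\tau u$ is within $(1-\tau)t+\tau a=2t$ of $v_k$. Since $e_{k+1}$ is affine, \eqref{eq:cert} gives
\[
\mu_{k+1}\le(1-\tau)(\mu_{k+1}+\delta t^q)+\tau e_{k+1}(u).
\]
Equivalently, $e_{k+1}(u)\ge\mu_{k+1}-\delta t^{q-1}(a-2t)$. Finally, $a-2t\le\norm{u-v_{k+1}}$ by (a).

\paragraph{Step 5: Proof of (d).}
Note that $(t/2)^q/q=8\delta t^q$.
If $\chi_k=0$, or if $\norm{w-v_k}\ge t/2$, then $z_{k+1}=w$ and $\phi_t(w-v_k)\ge8\chi_k\delta t^q$. In this case (d) follows from $F_t(w)\le\mu_{k+1}+\delta t^q$.

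In the remaining case, $w$ lies in the ball of the rejected trial at scale $t/2$. Applied to that trial, \eqref{eq:cert} gives $F_{t/2}(w')\le F_{t/2}(w)+\delta t^q$. By convexity, and since $F_{t/2}\le F_t$,
\[
F_{t/2}(z_{k+1})\le F_t(w)+\delta t^q\le\mu_{k+1}+2\delta t^q .
\]
The left-hand side equals $e_k(z_{k+1})+h_k(z_{k+1})+8\delta t^q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:online}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The hypothesis of Lemma~\ref{lem:round} holds for $k=0$, and (a) propagates it. Also $\norm{z_{k+1}-z_k}\le t_{k+1}+3t_k\le7t_{k+1}$, which is part 1.
Round $k$ has $2+\log_2(t_{k+1}/t_k)$ trials. Summing over $k$ gives part 3.

For part 2, put $T=\sum_{k=1}^Kt_k^q$. By (c), or trivially if $k=0$,
\begin{equation}\label{eq:inv}
e_k(u)\ge\mu_k-\delta t_k^{q-1}\norm{u-v_k},\qquad u\in\cX .
\end{equation}
At $u=z_{k+1}$, the last term is at most $\delta t_k^{q-1}t_{k+1}\le\delta(t_k^q/q'+t_{k+1}^q/q)$. Insert this into (d) and sum over $k$:
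\[
\mu_K\ge\sum_{k<K}h_k(z_{k+1})+8\delta\sum_{k<K}\chi_kt_{k+1}^q-3\delta T-\delta t_0^q .
\]
If $\chi_k=0$, then $t_{k+1}^q=2^{-q}t_k^q\le t_k^q/4$. Hence $\sum_{k<K}\chi_kt_{k+1}^q\ge T-(T+t_0^q)/4$, and so
\begin{equation}\label{eq:lower}
\mu_K\ge\sum_{k<K}h_k(z_{k+1})+3\delta T-3\delta t_0^q .
\end{equation}
On the other hand, \eqref{eq:inv}, Young's inequality and (b) give, for every $u\in\cX$,
\begin{equation}\label{eq:upper}
\mu_K\le e_K(u)+D_\psi(u,v_K)+\delta t_K^q\le\sum_{k<K}h_k(u)+\psi(u)+\delta T .
\end{equation}
Here we used $e_0\equiv0$ and $D_\psi(u,0)=\psi(u)$. Since $3\delta\le1$, comparing \eqref{eq:lower} with \eqref{eq:upper} proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:online}]
Take $t_0=R$ and $h_k=\eta\inner{g_k}{\cdot}$, where $\eta G=(R^q/K)^{1/q'}$. By parts 1 and 2 of Theorem~\ref{thm:main} and Young's inequality,
\[
\eta\sum_{k<K}\inner{g_k}{z_k-u}\le2R^q+\sum_{k<K}\bigl(7\eta Gt_{k+1}-2\delta t_{k+1}^q\bigr)\le2R^q+\cO\bigl(K(\eta G)^{q'}\bigr)=\cO(R^q).
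\]
Dividing by $\eta$ gives the regret bound.
Next let $M=\max_{1\le k\le K}t_k$, so that $\norm{z_k}\le7KM$. At $u=0$, \eqref{eq:main} gives $2\delta M^q\le R^q+7K^2R^{q-1}M$. Thus $M=\cO(K^2R)$, and there are $\cO(K)$ trials.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}: an optimal universal rate}

\paragraph{Proof outline.}
We show that a completed run is accurate and that a long enough run is completed. We then count the calls.

\paragraph{Step 1: A completed run is accurate.}
The points $x_k$ and $y_k$ are convex combinations of feasible points. Let $l_k\le f$ be the linearization of $f$ at $y_k$. Then
\begin{align*}
A_{k+1}f(x_{k+1})&=A_kl_k(x_k)+\alpha_kl_k(z_{k+1})+A_{k+1}D_f(x_{k+1},y_k)\\
&\le A_kf(x_k)+\alpha_kf_\star+h_k(z_{k+1})-h_k(x_\star)+A_{k+1}D_f(x_{k+1},y_k).
\end{align*}
Suppose the first $k\le K$ tests pass. Summing, and applying \eqref{eq:main} at $u=x_\star$, gives
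\begin{equation}\label{eq:run}
A_k\bigl(f(x_k)-f_\star\bigr)+\delta\sum_{j=1}^kt_j^q\le2R^q+\delta\eps A_K\le4R^q .
\end{equation}
For $k=K$ this yields $f(x_K)-f_\star\le\eps$.

\paragraph{Step 2: A long run is completed.}
Consider the run with both abandonment rules switched off.
Since $q/2+1\le q$, we have $A_k\ge\eta k^{1+q/2}/q$. With $\beta_k=(k+1)/K\le1$, it follows that
\[
\tau_k\le\frac q{K\beta_k},\qquad \eps\alpha_k\le\frac{4qR^q}K\,\beta_k^{q/2}.
\]
Put $\sigma=(1+\vartheta)/q\in(0,1]$. Because $(1+\vartheta)/2\ge\vartheta$, these bounds give $(\eps\alpha_k)^\sigma\tau_k^\vartheta\le4q^2R^{1+\vartheta}K^{-\vartheta-\sigma}$.
Also $\norm{x_{k+1}-y_k}\le7\tau_kt_{k+1}$. By \eqref{eq:holder},
\begin{align*}
A_{k+1}D_f(x_{k+1},y_k)&\le49L_\vartheta\,\alpha_k\tau_k^\vartheta t_{k+1}^{1+\vartheta}
=\frac{49L_\vartheta}\eps\,(\eps\alpha_k)^\sigma\tau_k^\vartheta\cdot(\eps\alpha_k)^{1-\sigma}(t_{k+1}^q)^\sigma\\
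&\le\frac{196q^2L_\vartheta R^{1+\vartheta}}{\eps K^{\vartheta+\sigma}}\bigl(\eps\alpha_k+t_{k+1}^q\bigr).
\end{align*}
So every test passes once $K^{\vartheta+\sigma}\ge196q^2L_\vartheta R^{1+\vartheta}/(\delta\eps)$.
In that case \eqref{eq:run} gives $t_k^q\le4R^q/\delta=2^{q+5}qR^q\le(16R)^q$ for all $k$. The accepted scale is the largest one in its round, so neither rule would have been triggered.

\paragraph{Step 3: Cost.}
By Step 2, the lengths of all runs sum to $\cO(K_\eps)$.
A run of length $K$, completed or not, makes $\cO(K)$ evaluations of $f$ and $\nabla f$. All its scales are at most $16t_0$, so it has at most $2K+4$ trials. Since $\Lambda=0$, each trial costs $\cO(\rho^{p'})$ calls. \qed

\section{Proofs of Theorems~\ref{thm:tight} and~\ref{thm:proj}: the complexity of the oracle}

\paragraph{Proof outline.}
We first prove the upper bound in Theorem~\ref{thm:tight}. Lemma~\ref{lem:chains} then constructs the hard subspaces for all $\rho$ above a constant, and Lemma~\ref{lem:boost} extends the resulting bounds to smaller $\rho$. The two lower bounds differ only in the objective placed on these subspaces.

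\subsection{The upper bound in Theorem~\ref{thm:tight}}

Apply Lemma~\ref{lem:fw} to $F=f$ with center $0$ and radius $R$. Then $\mu\le f_\star$, so $f(w_n)-f_\star\le8\rho^2LR^2/n$. Hence $N_p(\rho,\kappa)=\cO(\rho^2\kappa)$.

The other term of the minimum is the smaller one only if $\kappa\ge\rho^{p'-2}$, which we now assume.
Here $q=2$ and $\psi=C_p\norm{\cdot}^2$. Take $t_0=R$, $\eta=\rho^{p'-2}/L$, $\alpha_k=\eta(k+1)$ and $A_k=\sum_{j<k}\alpha_j$. Following \citet{dn2020}, set
\[
h_k(u)=A_{k+1}f\Bigl(\frac{A_kx_k+\alpha_ku}{A_{k+1}}\Bigr),\qquad x_{k+1}=\frac{A_kx_k+\alpha_kz_{k+1}}{A_{k+1}} .
\]
Since $\alpha_k^2/A_{k+1}\le2\eta$, Theorem~\ref{thm:main} applies with $\Lambda=\rho^{p'-2}$. A trial therefore costs $\cO(\rho^{p'})$ calls.
We have $h_k(z_{k+1})=A_{k+1}f(x_{k+1})$ and $h_k(x_\star)\le A_kf(x_k)+\alpha_kf_\star$. So \eqref{eq:main} gives
\[
A_K\bigl(f(x_K)-f_\star\bigr)+2\delta t_K^2\le(C_p+1)R^2 .
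\]
Thus $t_K=\cO(R)$, and there are $\cO(K)$ trials. As $A_K\ge\eta K^2/2$, it suffices to take $K=\cO(\sqrt{\kappa\rho^{2-p'}})$. The total is $\cO(\rho^{1+p'/2}\sqrt\kappa)$ calls. \qed

\subsection{Subspaces spanned by hidden chains}

Fix $r\in(1,\infty)$. Define $E_r:\R^D\to\R^{2^D}$ by $(E_ry)_\sigma=2^{-D/r}\inner\sigma y$ for $\sigma\in\{\pm1\}^D$. Put $E=E_r$ and $P=E_{r'}^\top$, so that $PE$ is the identity.
Khintchine's inequality, for the exponents $r$ and $r'$, provides $C\ge1$ depending only on $r$ such that
\begin{equation}\label{eq:khin}
C^{-1}\norm y_2\le\norm{Ey}_r\le C\norm y_2,\qquad\norm{Px}_2\le C\norm x_r .
\end{equation}

Fix positive integers $m,s,\ell$. The ambient space consists of the vectors $x=(x_j,x_j')_{j\le m}$ with $x_j,x_j'\in\R^{2^D}$, under the $\ell_r$ norm.
There are $ms$ chains, indexed by $\nu$, with $s$ of them assigned to each block $j$.
An \emph{instance} is an orthonormal family $(a_{\nu,i})$ in $\R^D$, where $0\le i\le\ell$. The vectors $a_{\nu,0}$ are fixed in advance, and $\bar a_j$ denotes their sum over the chains of block $j$.

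Let $b_{\nu,i}$ vanish outside the block of $\nu$. Within that block, let
\[
b_{\nu,i}=\bigl(E(a_{\nu,i-1}-a_{\nu,i}),\ Ea_{\nu,i}\bigr)\quad(1\le i<\ell),\qquad b_{\nu,\ell}=\bigl(Ea_{\nu,\ell-1},\ Ea_{\nu,\ell}\bigr).
\]
The feasible set $\cX$ is the span of all $b_{\nu,i}$. For $u=\sum c_{\nu,i}b_{\nu,i}$, let $c^{(j)}$ collect the coefficients of block $j$. By \eqref{eq:khin},
\begin{equation}\label{eq:equiv}
C^{-1}[c]\le\norm u\le3C[c],\qquad\text{where }[c]\eqdef\Bigl(\sum_j\|c^{(j)}\|_2^r\Bigr)^{1/r}.
\end{equation}
The point $\bar x\eqdef\sum b_{\nu,i}\in\cX$ satisfies $\bar x_j=E\bar a_j$ and $\norm{\bar x}\le3Cm^{1/r}\sqrt{s\ell}$.

\begin{lemma}\label{lem:chains}
Let $\rho\ge3C^2\sqrt s\,m^{1/r'}$, $N\le ms\ell/2$ and $D\ge ms(\ell+1)+2mN+m$. For every deterministic method that makes at most $N$ calls, there are an instance and a $\rho$-oracle on which its output $\hat x$, if feasible, satisfies
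\[
\sum_j\norm{P\hat x_j-\eta\bar a_j}_2^2\ge\frac{ms\,\eta^2}{2\ell}\qquad\text{for all }\eta\in\R .
\]
\end{lemma}

\begin{proof}
\emph{The oracle.} Given a query $(x,t,g)$, let $\xi_\nu=(\inner g{b_{\nu,i}})_{1\le i\le\ell}$. Take the first $\nu$ that maximizes $\norm{\xi_\nu}_2$, and put $b=\sum_i\xi_{\nu,i}b_{\nu,i}$. The answer is $x-\rho t\,b/\norm b$, or $x$ if $b=0$.

By \eqref{eq:equiv}, this lowers $\inner g\cdot$ by at least $\rho t\norm{\xi_\nu}_2/(3C)$.
Now consider any displacement $u\in\cX$ with $\norm u\le t$ and coefficients $c$. By H\"older's inequality and \eqref{eq:equiv},
\[
|\inner gu|\le\norm{\xi_\nu}_2\sum_{\nu'}\norm{c_{\nu'}}_2\le\norm{\xi_\nu}_2\sqrt s\,m^{1/r'}[c]\le Ct\sqrt s\,m^{1/r'}\norm{\xi_\nu}_2 .
\]
So the rule defines a $\rho$-oracle on every instance.

\emph{The instance.} We choose the vectors while the method runs. At any moment, the vectors $a_{\nu,i}$ with $i\le k_\nu$ have been chosen, and initially $k_\nu=0$.
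Each new vector is a unit vector orthogonal to all those already chosen. It is also orthogonal to $E^\top g_j$ and $E^\top g_j'$, for all $j$ and all queries $g$ so far, including the current one.

When a query arrives, every $\xi_\nu$ is therefore already determined, because the unchosen vectors contribute zero. In particular, $\xi_{\nu,i}=0$ for $i>k_\nu+1$.
For the maximizing chain, if $k_\nu<\ell$, we choose $a_{\nu,k_\nu+1}$ and increase $k_\nu$. This determines the answer.
When the method stops, we choose the remaining vectors, making them orthogonal also to every $P\hat x_j'$. The bound on $D$ leaves room for all these choices.

\emph{The error.} When the method stops, at least $ms-N/\ell\ge ms/2$ chains have $k_\nu<\ell$. Suppose $\hat x\in\cX$ has coefficients $c$, and let $\nu$ be such a chain, in block $j$. Then $c_{\nu,\ell}=\inner{P\hat x_j'}{a_{\nu,\ell}}=0$.
With $n_\nu=\sum_{0\le i<\ell}a_{\nu,i}$, we obtain
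\[
\inner{P\hat x_j-\eta\bar a_j}{n_\nu}=c_{\nu,\ell}-\eta=-\eta .
\]
The vectors $n_\nu$ are orthogonal and have squared length $\ell$. Bessel's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:boost}
Let $\cX$ be a subspace of $\ell_r^d$, and let $1<\rho<\rho_0$. One call to a $\rho$-oracle can be simulated by a number of calls to a $\rho_0$-oracle that depends only on $r$, $\rho$ and $\rho_0$.
\end{lemma}

\begin{proof}
For a query $(x,t,g)$, let $\gamma=\max\{-\inner gu:u\in\cX,\ \norm u\le1\}$. A call with center $0$ and radius $1$ lowers $\inner g\cdot$ by an amount in $[\gamma,\rho_0\gamma]$. If that amount is zero, return $x$. Otherwise divide $g$ by it, so that $\gamma\in[1/\rho_0,1]$.

Let $F=\inner g\cdot+\phi_1$. On the ray through a unit vector $u\in\cX$, the minimum of $F$ is $-\max\{0,-\inner gu\}^{q'}/q'$, and it is attained in the unit ball. So $\min_\cX F=-\gamma^{q'}/q'$.
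By Lemmas~\ref{lem:fw} and~\ref{lem:phi}, a bounded number of calls finds $w\in\cX$ within $\rho_0^{-q'}(1-\rho^{-q'})/q'$ of this minimum.
Then $F(w)\le-(\gamma/\rho)^{q'}/q'$. This forces $w\ne0$ and $-\inner gw/\norm w\ge\gamma/\rho$. Return $x+\rho t\,w/\norm w$.
\end{proof}

By Lemma~\ref{lem:boost}, it suffices to prove both lower bounds for $\rho\ge3C^2$.

\subsection{The lower bound in Theorem~\ref{thm:tight}}

Take $r=p$ and $f(x)=\sum_j\norm{Px_j-\bar a_j}_2^2$. This function is the same for all instances, and $f(\bar x)=0$.
Since $p\le2$, \eqref{eq:khin} gives $D_f(u,v)\le C^2\norm{u-v}_p^2$. We may therefore take $L=2C^2$ and $R=3Cm^{1/p}\sqrt{s\ell}$.
Put $\theta=2/p-1=1-2/p'$. By Lemma~\ref{lem:chains} with $\eta=1$, a method that makes at most $ms\ell/2$ calls has error at least
\begin{equation}\label{eq:err}
\frac{ms}{2\ell}=\frac{LR^2}{36C^4m^\theta\ell^2}.
\end{equation}

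Let $\kappa_p=37C^4$, $\tilde\kappa=\kappa/\kappa_p\ge1$ and $\tilde\rho=\rho/(3C^2)\ge1$. Let $m$ be the largest integer with $m\le\tilde\rho^{p'}$ and $m^\theta\le\tilde\kappa$. Set
\[
s=\bigl\lfloor\tilde\rho^2m^{-2/p'}\bigr\rfloor\ge1,\qquad\ell=\bigl\lfloor\sqrt{\tilde\kappa m^{-\theta}}\bigr\rfloor\ge1 .
\]
Then the condition on $\rho$ in Lemma~\ref{lem:chains} holds, and \eqref{eq:err} exceeds $LR^2/\kappa$.
Since $2m$ violates one of the two constraints on $m$, we have $m^\theta\ge\frac12\min\{\tilde\rho^{p'-2},\tilde\kappa\}$. Consequently,
\[
N_p(\rho,\kappa)>\frac{ms\ell}2\ge\frac{\tilde\rho^2}8\sqrt{\tilde\kappa m^\theta}\ge\frac1{12}\min\bigl\{\tilde\rho^{1+p'/2}\sqrt{\tilde\kappa},\ \tilde\rho^2\tilde\kappa\bigr\}.
\]
This proves the lower bound. \qed

\subsection{Proof of Theorem~\ref{thm:proj}}

Take $m=s=1$ and write $a_i$ for $a_{1,i}$. Let $\mathbf e\in\R^{2^D}$ have all entries equal to $2^{-D/r}$.
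For a uniformly random $\sigma\in\{\pm1\}^D$ we have $\norm{\mathbf e+Ew}_r^r=\mathbb E|1+\inner\sigma w|^r$. Comparison with the first two moments gives
\begin{equation}\label{eq:moments}
\norm{\mathbf e+Ew}_r^r\ge1+\norm w_2^2\quad(r>2),\qquad 1\le\norm{\mathbf e+Ew}_r^r\le1+\norm w_2^2\quad(r<2).
\end{equation}
The point $y$ chosen below does not depend on the instance.
By Lemma~\ref{lem:chains}, a feasible output $\hat x$ obtained with at most $\ell/2$ calls satisfies, on some instance, $\hat x_1=E(\eta a_0+w)$ with $\norm w_2^2\ge\eta^2/(2\ell)$.
We compare it with the feasible point $\eta\bar x=(\eta Ea_0,\ \eta E\sum_{i=1}^\ell a_i)$.

\paragraph{Case 1: $r>2$.}
Let $y=(\mathbf e+\eta Ea_0,\ 0)$. By \eqref{eq:khin} and \eqref{eq:moments},
\[
\norm{\hat x-y}^r\ge1+\frac{\eta^2}{2\ell},\qquad\norm{\eta\bar x-y}^r\le1+C^r\eta^r\ell^{r/2}.
\]
Choose $\eta$ by $\eta^{r-2}=(4C^r\ell^{1+r/2})^{-1}$, and put $\zeta=\eta^2/(4\ell)$.

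\paragraph{Case 2: $r<2$.}
Let $y=(\eta Ea_0,\ \mathbf e)$. By the same two inequalities,
\[
\norm{\hat x-y}^r\ge1+C^{-r}\eta^r(2\ell)^{-r/2},\qquad\norm{\eta\bar x-y}^r\le1+\eta^2\ell .
\]
Choose $\eta$ by $\eta^{2-r}=(C^r(2\ell)^{1+r/2})^{-1}$, and put $\zeta=\eta^2\ell$.

\paragraph{Conclusion.}
In both cases $C\eta\le1$, so $\norm y\le2$, while $\dist(y,\cX)\ge1$ by \eqref{eq:moments}. Thus $y$ is an admissible input.
The two bounds become $1+2\zeta$ and $1+\zeta$, where $\zeta=c_r\ell^{-2r/|r-2|}$ and $c_r\in(0,1]$ depends only on $r$. Hence
\[
\norm{\hat x-y}^r\ge(1+\zeta/2)\dist(y,\cX)^r .
\]
The method fails whenever $\zeta/2>(1+\eps)^r-1$. For small $\eps$, this holds with some $\ell=\Omega(\eps^{-|r-2|/(2r)})$, and the method then needs more than $\ell/2$ calls. \qed

\end{document}
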